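# Relational Logistic Regression with Hidden Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational logistic regression (RLR) is an aggregator whose decision thresholds are exactly the polynomials of counts. Kazemi et al. (2014), who proved this, asked for a parametrization that reaches the non-polynomial thresholds. In this paper we determine what RLR represents when some variables are unobserved. We show that a network of RLRs with arbitrary real weights represents a threshold on counts if and only if the threshold is in PP/log\*, that is, probabilistic polynomial time with logarithmic prefix advice. No margin around probability 1/2 is assumed. A single RLR always suffices, with fair coins as its hidden parents and one real parameter. With rational weights the class is exactly PP. Finally, we give one RLR that represents every threshold of a Boolean parent with the help of an auxiliary population, and prove that the size of this population is optimal up to a constant in the exponent.

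## Introduction

A relational probabilistic model is written once and applied to populations of every size. Its aggregators therefore determine, at every size, when a child is more likely true than false. Kazemi et al. (2014) introduced RLR and characterized these decisions. Their Propositions 6 and 7 show that the decision thresholds of RLR are exactly the polynomials in the counts of formulae over the parents. They noted that this excludes $2^{n_T}>n_F$, where $n_T$ and $n_F$ count the individuals for which a parent is true and false. They left open how to parametrize arbitrary non-polynomial thresholds.

Since their characterization is exact, something must be added to the model. We add only unobserved variables, which they already use for noisy-OR and mode. There are then three possible sources of expressive power:

- **Hidden parents.** Averaging over them turns one sigmoid into a mixture of exponentially many.
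- **Structure.** Hidden variables can be layered, conditioned on evidence, or connected in a Markov logic network (MLN) (Richardson and Domingos 2006).
- **Weights.** A real weight has infinitely many digits, and an exact comparison with 1/2 can be sensitive to any of them.

The closest earlier result is due to Cozman (2016) and Cozman and Mauá (2019). They show that Bayesian networks specified in first-order logic, with rational probabilities, capture PP. Their construction uses quantifiers, deterministic nodes and conditioning, none of which a single RLR has. Siegelmann (1999) shows that stochastic recurrent networks with real probabilities capture BPP/log\*. There the error is bounded, so the parameters can be rounded. Grohe (2024) and Soeteman et al. (2026) relate graph and relational neural networks to $\mathrm{TC}^0$. Buchman and Poole (2015) study which aggregators MLNs can add without changing the rest of a model, and Kuželka (2020) obtains all count distributions on a fixed population from complex weights.

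In this paper, we account for all three sources. Our main result, Proposition 8, says that the thresholds on counts represented by RLR networks with real weights are exactly those in PP/log\*. Each is already represented by a single RLR whose hidden parents are fair coins and whose weights are integers or $\pm w$, for one real number $w$. Further layers, evidence and further real parameters give no additional thresholds, and neither do MLNs. We then address the open problem. Some decidable threshold is represented by none of these models. On the other hand, one fixed RLR represents all thresholds on $s$ individuals given $2^{s^2}$ auxiliary individuals, while $2^{o(s^2)}$ do not suffice.

These results concern the side of 1/2 on which a probability lies. Its distance from 1/2 can be exponentially small, and the arity of the hidden parents depends on the threshold. We make no claims about efficient learning or inference.

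## Background

### Relational Logistic Regression

We fix finitely many populations, whose sizes are arbitrary non-negative integers with sum $n$. Parametrized random variables (PRVs) have finite ranges. A **formula** is a Boolean combination of assignments of values to PRVs, without quantifiers, equality or constants. We identify *True* with 1 and *False* with 0.

For a set $L$ of logical variables, the **count** $\sum_L F$ is the number of assignments of individuals to $L$ that satisfy $F$. An **RLR** for a Boolean child is a finite set of weighted parent formulae (WPFs) $\langle L,F,w\rangle$, and defines

$$P(q\mid \text{parents})=\operatorname{sigmoid}\Big(\sum_{\langle L,F,w\rangle} w\sum_L F\Big).$$

Logical variables of the child are held fixed in this sum. We take the output $Q$ to have none.

A **count polynomial** is an integer linear combination of counts. Count polynomials are closed under multiplication, since we can rename variables apart and conjoin formulae (Kazemi et al. 2014, Proposition 6).

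### Decision Thresholds

An **observation** $\Pi$ gives the population sizes and the values of all instances of the observed PRVs. Given an ordering of the individuals, we encode $\Pi$ by the sizes in unary followed by the tables of values.

A **decision rule** is a set $S$ of observations that is closed under renaming individuals. It is a **count threshold** if membership depends only on a vector $c(\Pi)$ consisting of the population sizes and finitely many fixed counts. The dependence may be arbitrary. A model **represents** $S$ if, for all observations of all sizes,

$$P(q\mid\Pi)>\tfrac12\iff \Pi\in S.$$

### Counting Classes

A **#P** function counts the accepting paths of a nondeterministic polynomial-time machine. A **GapP** function is a difference of two #P functions. A language is in **PP** if it is the set on which some GapP function $f$ is positive. Replacing $f$ by $2f-1$ makes it at least 1 on the language and at most $-1$ elsewhere. PP contains P and NP.

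A decision rule $S$ is in **PP/log\*** if there are a language $\mathcal L\in\mathrm{PP}$, a positive integer $K$ and an infinite bit sequence $\alpha$, the **advice**, such that

$$\Pi\in S\iff(\Pi,\alpha_1\cdots\alpha_\ell)\in\mathcal L,\qquad \ell=K\lceil\log_2(n+2)\rceil. \tag{1}$$

We use the following published results.

- **(F1)** GapP contains the polynomial-time integer functions. It is closed under subtraction, uniform sums over strings of polynomial length, and uniform products of polynomially many factors (Fenner, Fortnow, and Kurtz 1994).
- **(F2)** A language decided in polynomial time with non-adaptive queries to a PP language is in PP (Fortnow and Reingold 1996).
- **(F3)** For every #P function on finite ordered structures with at least two elements, there is a first-order sentence $\varphi$ with additional relation symbols such that the function counts the interpretations of those symbols satisfying $\varphi$ (Saluja, Subrahmanyam, and Thakur 1995). Their statement also counts free element variables, which we replace by singleton relations.

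### Algebraic Tools

- **(F4)** Let $h,g\in\mathbb R[Y]$, where $h$ is monic of degree $D+1$ with companion matrix $\Gamma$. The symmetric matrix $\mathrm{Her}(h,g)=\big(\operatorname{tr}(g(\Gamma)\Gamma^{a+b})\big)_{0\le a,b\le D}$ has signature $\sum_\xi\operatorname{sign}g(\xi)$, summed over the distinct real roots of $h$. This is Hermite's theorem (Basu, Pollack, and Roy 2006, Section 4.3).
- **(F5)** In time polynomial in $M$ and $1/\varepsilon$, one can construct a multiset $\mathcal I$ of subsets of $[M]=\{1,\dots,M\}$ such that, for every non-empty $J\subseteq[M]$, the average of $(-1)^{|I\cap J|}$ over $I\in\mathcal I$ has absolute value at most $\varepsilon$ (Naor and Naor 1993).
- **(F6)** For each rational $\beta\ne0$ there is a constant $\kappa$ such that $|p(e^\beta)|\ge\exp(-\kappa d^2(\log H+d))$ for every non-zero $p\in\mathbb Z[X]$ of degree at most $d$ whose coefficients have absolute values summing to at most $H$ (Cijsouw 1974; Nesterenko and Waldschmidt 1996, Theorem 6).

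## RLR with Hidden Parents

A **coin** is an unobserved Boolean root PRV whose instances are independently true with probability 1/2. A coin $C$ with no logical variables can suppress unwanted terms of a mixture. Since $2\operatorname{sigmoid}(x)-1=\tanh(x/2)$, for real $g$ and $v\ge0$ we have

$$\mathbb E_C\big[2\operatorname{sigmoid}(g+(2C-1)v)-1\big]=\frac{\sinh g}{\cosh g+\cosh v}. \tag{2}$$

This equals $\tanh(g/2)$ when $v=0$. It always has the sign of $g$ and absolute value at most $e^{|g|-v}$.

**Example 1.** Suppose $Q$ has the observed parent $R(x)$, and we want the threshold $2^{n_T}>n_F$. Add coins $H(x)$ and $C$ as parents. Let $i=\sum_x R(x)\wedge H(x)$ and $j=\sum_x\neg R(x)\wedge H(x)$, and use the RLR

$$\operatorname{sigmoid}\big(1-2j+(2C-1)(n+2)\,j\,(i+j-1)\big).$$

We apply Eq. (2) to each assignment to $H$. The $2^{n_T}$ assignments with $j=0$ each contribute $\tanh(1/2)$. The $n_F$ assignments with $i=0$ and $j=1$ each contribute $-\tanh(1/2)$. Every other assignment has $j(i+j-1)\ge j\ge1$, so it contributes a negative amount of size at most $e^{2j-1-(n+2)j}\le e^{-n-1}$. Hence

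$$2^n\big(2P(q\mid\Pi)-1\big)=(2^{n_T}-n_F)\tanh(1/2)-\eta,\qquad 0\le\eta\le 1/e.$$

As $1/e<\tanh(1/2)$, this is positive exactly when $2^{n_T}>n_F$.

**Definition 1.** A **coin RLR** is a single RLR for $Q$ whose parents are the observed PRVs and finitely many coins.

**Definition 2.** An **RLR network** is a finite relational belief network in which every PRV, except possibly some observed roots, is Boolean and is defined by an RLR. Besides conditioning on $\Pi$, we may condition on all instances of some auxiliary **evidence** PRVs being true. The remaining PRVs other than $Q$ are hidden.

A coin is an RLR with no WPFs, so a coin RLR is an RLR network. Our upper bound applies to a wider class. A **world** is an assignment to all instances of all PRVs.

**Definition 3.** A model with finitely many PRVs and exchangeable individuals is **algebraic** if there are a point $\theta\in\mathbb R^k$ and polynomials $W_\omega\in\mathbb Z[X_1,\dots,X_k]$, one for each world $\omega$, such that:

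- $W_\omega$ has degree polynomial in $n$ and can be written out from $\omega$ in polynomial time.
- For the worlds extending $\Pi$, $P(\omega\mid\Pi)$ equals $W_\omega(\theta)$ times a positive factor depending only on $\Pi$.

In an algebraic model, $P(q\mid\Pi)>1/2$ if and only if $p_\Pi(\theta)>0$, where

$$p_\Pi=\sum_{\omega\supseteq\Pi,\ \omega\models q}W_\omega-\sum_{\omega\supseteq\Pi,\ \omega\models\neg q}W_\omega. \tag{3}$$

**Proposition 1.** *An RLR network or MLN with real weights $w_1,\dots,w_k$ is algebraic, with $\theta_i=e^{w_i}$.*

*Proof.* Write $X^s=\prod_iX_i^{s_i}$. For an MLN, take $W_\omega=X^s$, where $s_i$ counts the true instances of formula $i$.

For an RLR network, let $M$ be the number of ground variables defined by RLRs. In a world $\omega$, each such variable $v$ is true with conditional probability $\theta^{s(v)}/(1+\theta^{s(v)})$. Here $s(v)\in\{0,\dots,T\}^k$ is its vector of counts, and $T$ is polynomial in $n$. Multiplying the product of the conditional probabilities by $\prod_s(1+\theta^s)^M$, which depends only on the population sizes, gives the value at $\theta$ of

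$$W_\omega=\prod_{v\text{ true}}X^{s(v)}\prod_{s\in\{0,\dots,T\}^k}(1+X^s)^{M-|\{v:\,s(v)=s\}|}.$$

Since $k$ is fixed, this has polynomially many factors and can be expanded in polynomial time. For worlds contradicting the evidence, we put $W_\omega=0$ instead. □

First-order Bayesian network specifications with real probabilities are also algebraic, provided every observation has positive probability. There $W_\omega$ is either zero or a product of factors $X_i$ and $1-X_i$.

## Non-Polynomial Decision Thresholds

In Example 1, one count polynomial selects the useful coin assignments and another assigns them values. We now do this for an arbitrary counting computation.

Let $U$ be the disjoint union of the populations together with two extra individuals, and let $u=|U|=n+2$. Using $U$ as a population is only an abbreviation. A hidden relation on $U$ stands for finitely many ordinary PRVs, one for each way of assigning its arguments to populations or extra individuals. An argument assigned to an extra individual needs no logical variable. A count over $U$ splits in the same way into ordinary counts.

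An observation is a structure on $U$, with relations marking the populations, each extra individual, and the values of the observed PRVs. Each linear order $<$ on $U$ gives an encoding $\Pi_<$. Since $u\ge2$, every polynomial in $n$ is bounded by a fixed power of $u$.

**Proposition 2.** *Let $r\ge1$, and let $\mu(\Pi,a,b)$ be a #P function of an encoded observation and two integers that is zero unless $|a|,|b|\le u^r$. There are finitely many hidden Boolean PRVs and count polynomials $V,A,B$, with $V\ge0$ and $|A|,|B|\le u^r$ on all assignments, such that the number of hidden assignments with $(V,A,B)=(0,a,b)$ is $\sum_<\mu(\Pi_<,a,b)$. Moreover, $A$ is a signed sum of counts of distinct atoms.*

*Proof.* Introduce $r$-ary hidden relations $A^+,A^-,B^+,B^-$, and put $A=|A^+|-|A^-|$ and $B=|B^+|-|B^-|$. Given an order, say that these relations *encode* $(a,b)$ if they are the lexicographic initial segments of $U^r$ of sizes $\max(a,0)$, $\max(-a,0)$, $\max(b,0)$ and $\max(-b,0)$.

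Consider the function on ordered structures $(U,<,\Pi,A^\pm,B^\pm)$ that equals $\mu(\Pi_<,a,b)$ when the four relations encode $(a,b)$, and is zero otherwise. It is in #P. Let $\varphi$ be the sentence given by (F3), written with $\neg$, $\wedge$ and $\exists$.

We make $<$ and the additional relations of $\varphi$ hidden. We also add a hidden binary relation $E$, a hidden relation $T_\psi$ on the free variables of each subformula $\psi$, and a hidden relation $\mathit{Min}_\psi(\bar x,y)$ for each subformula $\psi(\bar x)=\exists y\,\chi(\bar x,y)$. We impose these requirements, for all values of their free variables:

1. $E(x,x)$, and $\big(\sum_{x,y}E(x,y)-u\big)^2=0$.
2. $<$ is irreflexive and transitive, and $x<y\vee y<x\vee E(x,y)$.
3. If $\psi$ is atomic, $T_\psi$ agrees with it, with $E$ in place of equality. Also $T_{\neg\chi}\leftrightarrow\neg T_\chi$ and $T_{\chi\wedge\chi'}\leftrightarrow T_\chi\wedge T_{\chi'}$.
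4. If $\psi(\bar x)=\exists y\,\chi(\bar x,y)$, then
$$T_\chi(\bar x,y)\to T_\psi(\bar x),\qquad \mathit{Min}_\psi(\bar x,y)\to T_\chi(\bar x,y),$$
$$\mathit{Min}_\psi(\bar x,y)\wedge y'<y\to\neg T_\chi(\bar x,y'),$$
$$\sum_{\bar x}\Big(T_\psi(\bar x)-\sum_y\mathit{Min}_\psi(\bar x,y)\Big)^2=0.$$
5. $T_\varphi$.

Each requirement says that a non-negative count polynomial is zero. For a logical requirement, this is the count of violating tuples. For an equation, it is the left side with the squares expanded. Let $V$ be the sum of these count polynomials.

Requirements 1 and 2 say that $E$ is equality and $<$ is a linear order. Consider requirement 4 for a fixed $\bar x$. If some $y$ satisfies $T_\chi$, it holds exactly when $T_\psi$ is true and $\mathit{Min}_\psi$ marks the least such $y$ alone. Otherwise it holds exactly when $T_\psi$ is false and $\mathit{Min}_\psi$ marks nothing.

By induction on subformulae, requirements 3 and 4 have exactly one solution given the other relations, and in it each $T_\psi$ is the truth value of $\psi$. Thus assignments with $V=0$ correspond bijectively to choices of an order and of relations satisfying $\varphi$. The stated count follows. □

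As in Cozman (2016), this construction guesses an order and a computation. Eq. (2) lets us discard the wrong guesses without conditioning.

**Proposition 3.** *Let $m(\Pi,a,b)$ be a GapP function that is zero unless $|a|,|b|\le u^r$, and let*

$$\Phi_w(\Pi)=\sum_{a,b}m(\Pi,a,b)\tanh\frac{aw+b}{2}.$$

*There is a coin RLR, whose weights are fixed integers and $\pm w$, with the following property for every $w\in[0,1]$. If $\Phi_w\ge1$ on all encodings of members of a decision rule $S$, and $\Phi_w\le-1$ on all encodings of non-members, then the RLR represents $S$.*

*Proof.* Write $m=m_1-m_2$ for #P functions that are zero unless $|a|,|b|\le u^r$. Since $\tanh$ is odd, replacing $m$ by

$$\mu(\Pi,a,b)=m_1(\Pi,a,b)+m_2(\Pi,-a,-b)$$

does not change $\Phi_w$. Apply Proposition 2 to $\mu$ and make its hidden PRVs coins. The number $\nu$ of their instances is a sum of powers of $u$, and so is a count polynomial. With one more coin $C$, use the RLR

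$$\operatorname{sigmoid}\big(wA+B+(2C-1)(2u^r+\nu+1)V\big).$$

By Eq. (2), an assignment with $V=0$ contributes $\tanh((wA+B)/2)$. Any other assignment has $V\ge1$ and $|wA+B|\le2u^r$, so it contributes at most $e^{-\nu-1}$ in absolute value. Therefore

$$2^\nu\big(2P(q\mid\Pi)-1\big)=\sum_<\Phi_w(\Pi_<)+\eta,\qquad|\eta|\le2^\nu e^{-\nu-1}<1.$$

The sum over orders is at least 1 for $\Pi\in S$ and at most $-1$ otherwise. □

Next we store advice in the digits of $w$, using a base-4 encoding of the kind used by Siegelmann and Sontag (1994).

**Proposition 4.** *Every decision rule in PP is represented by a coin RLR with integer weights. Every decision rule satisfying Eq. (1) is represented by a coin RLR whose weights are integers and $\pm w$, where $w=\sum_{i\ge1}(1+\alpha_i)4^{-i}$. Apart from the value of $w$, this RLR depends only on $\mathcal L$ and $K$.*

*Proof.* For the first claim, let $f$ be a GapP function that is at least 1 on the rule and at most $-1$ elsewhere. Apply Proposition 3 with $w=0$, with $m(\Pi,0,1)=3f(\Pi)$, and with $m=0$ elsewhere. Its hypothesis holds because $3\tanh(1/2)>1$.

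For the second claim, let $f$ be such a function for $\mathcal L$. If the integer $j$ has exactly $\ell$ base-4 digits $1+\beta_1,\dots,1+\beta_\ell$, with each $\beta_i\in\{0,1\}$, put $f_j=f(\Pi,\beta_1\cdots\beta_\ell)$. Put $f_j=0$ for all other $j$. Choose a polynomial $t=t(n)$ with non-negative integer coefficients such that $|f_j|\le2^t$, and set

$$\lambda=3(t+2\ell+2),\qquad \tau_j=\tanh\frac{\lambda(4^\ell w-j)}2,\qquad \Phi_w(\Pi)=\sum_{j=0}^{4^\ell-1}f_j\,(\tau_j-\tau_{j+1}).$$

Since $4^\ell$ is polynomially bounded in $n$, this has the form required by Proposition 3, with $m(\Pi,\lambda4^\ell,-\lambda j)=f_j-f_{j-1}$. The function $m$ does not depend on $\alpha$.

Let $J$ have the base-4 digits $1+\alpha_1,\dots,1+\alpha_\ell$. Then $4^\ell w-J\in[1/3,2/3]$. Since $|\tanh(x/2)-\operatorname{sign}x|\le2e^{-|x|}$, the number $\tau_j$ is within $2e^{-\lambda/3}$ of $1$ for $j\le J$, and of $-1$ for $j>J$. So $\tau_j-\tau_{j+1}$ is within $4e^{-\lambda/3}$ of 2 for $j=J$, and of 0 otherwise. Hence

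$$|\Phi_w(\Pi)-2f_J|\le 4^{\ell}\,2^t\cdot4e^{-\lambda/3}=(2/e)^{t+2\ell+2}<1.$$

By Eq. (1), $f_J\ge1$ on the rule and $f_J\le-1$ elsewhere, so Proposition 3 applies. □

## Limits of Hidden Variables

We now prove the converse. A **GapP family** is a family of integer polynomials in a fixed number of variables, indexed by strings. Its degrees must be polynomially bounded in the length of the index, and each coefficient must be a GapP function of the index and the monomial.

By (F1), GapP families are closed under uniform exponential sums, differentiation, and taking coefficients with respect to some of the variables. They are also closed under uniform products of polynomially many factors. Indeed, a coefficient of such a product is a sum, over the ways of splitting its exponent vector among the factors, of products of coefficients.

Consequently, determinants and entries of polynomially bounded powers of polynomial-size matrices over a GapP family again form GapP families. They are sums of products over permutations and over walks, respectively. The polynomials $p_\Pi$ in Eq. (3) form a GapP family.

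### Rational Weights

Rational weights give transcendental probabilities in general, so we need to bound how close to 1/2 these can come.

**Proposition 5.** *A decision rule represented by an RLR network or MLN with rational weights is in PP.*

*Proof.* Let $D$ be a common denominator of the weights, and let $\vartheta=e^{1/D}$. Substitute $X_i=X^{Dw_i}$ in $p_\Pi$ and clear negative exponents with a power of $X$. This gives a univariate GapP family $\tilde p_\Pi$ such that $\tilde p_\Pi(\vartheta)$ has the sign of $p_\Pi(\theta)$. Its degrees are at most $d\ge1$, and the absolute values of its coefficients sum to at most $2^t$, for polynomials $d$ and $t$ in $n$.

By (F6), there is a polynomial $s$ such that either $\tilde p_\Pi$ is identically zero or $|\tilde p_\Pi(\vartheta)|\ge2^{-s}$. On $[0,3]$ its derivative is bounded by $d3^d2^t\le2^{3d+t}$. Let $b=s+t+3d+1$. The exponential series gives, in polynomial time, an integer $a$ with $|a2^{-b}-\vartheta|\le2^{-b}$. In both cases $2^{bd}\tilde p_\Pi(a2^{-b})$ has the sign of $\tilde p_\Pi(\vartheta)$, and it is a GapP function by (F1). □

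### Real Weights

For real weights there is no such bound, and rounding $\theta$ can change the decision. Instead, we list the possible sign patterns and let the advice name the correct one. Naming a real parameter by its position among roots or sign conditions appears in Aaronson and Drucker (2011) and Koiran and Perifel (2009).

To remain in PP, we must produce the list from signs that are all requested in advance. We do so by combining sign determination from sums over roots (Ben-Or, Kozen, and Reif 1986) with the prefix search and small-bias sampling of Kushilevitz and Mansour (1993).

A **GapP list** is a GapP family $\mathcal F_N=(f_1,\dots,f_m)$ indexed by $N\ge2$ in unary and a position in the list. Its length $m\ge1$ must be polynomially bounded in $N$ and computable in time polynomial in $N$.

**Proposition 6.** *For every GapP list $\mathcal F_N$ in $k\ge1$ variables, there are a GapP list $\mathcal F'_N$ in $k-1$ variables and an algorithm running in time polynomial in $N$ with the following property. For every $(\theta',y)\in\mathbb R^{k-1}\times\mathbb R$, given $N$ and the signs of $\mathcal F'_N$ at $\theta'$, the algorithm outputs a list of vectors that includes the vector of signs of $\mathcal F_N$ at $(\theta',y)$.*

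*Proof.* Call the last variable $Y$, and let $d\ge1$ be a polynomial bound on the degrees. With a new variable $Z$, put

$$g_{2i-1}=1+Y^{2d}-Zf_i,\qquad g_{2i}=1+Y^{2d}+Zf_i\qquad(1\le i\le m).$$

Let $M=2m$ and $D=2dM$, and define

$$G=\prod_{i=1}^Mg_i,\qquad h=(D+1)YG-(1+Y^2)\frac{\partial G}{\partial Y}.$$

As polynomials in $Y$, $G$ is monic of degree $D$ and $h$ is monic of degree $D+1$. So for $I\subseteq[M]$, the matrix

$$H_I=\mathrm{Her}\Big(h,\ G^2\prod_{i\in I}g_i\Big)$$

has entries in $\mathbb Z[X_1,\dots,X_{k-1},Z]$.

Take $\mathcal I$ from (F5) with $\varepsilon=1/(3(D+1))$. Let $\mathcal F'_N$ consist of the coefficients, with respect to $T$ and $Z$, of the characteristic polynomials

$$\det(T\cdot\mathrm{Id}-H_{I\cap[j]}),\qquad I\in\mathcal I,\quad 1\le j\le M.$$

By the closure properties above, this is a GapP list.

*Reading the signatures.* Fix $(\theta',y)$. Substitute $\theta'$ for the first $k-1$ variables and a real number $z>0$ for $Z$. Choose $z$ so large that:

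- Every $T$-coefficient of these characteristic polynomials has the sign of its highest $Z$-coefficient that is non-zero at $\theta'$, or is zero if there is none.
- $z|f_i(\theta',y)|>1+y^{2d}$ whenever $f_i(\theta',y)\ne0$.

The algorithm does not need to know $z$. By the first condition, its input gives the signs of the coefficients of each characteristic polynomial. These polynomials have only real roots, so Descartes' rule of signs gives their exact numbers of positive and negative roots. The algorithm thus obtains the signature $\sigma_{I\cap[j]}$ of each $H_{I\cap[j]}$.

Let $\Xi$ be the set of real roots of $h$ at which $G\ne0$, so $|\Xi|\le D+1$. Whenever $G(\xi)\ne0$, let $v(\xi)\in\{-1,1\}^M$ be the vector of signs of the $g_i(\xi)$. By (F4),

$$\sigma_I=\sum_{\xi\in\Xi}\ \prod_{i\in I}v_i(\xi). \tag{4}$$

*The wanted vector occurs.* By the second condition, $(v_{2i-1}(y),v_{2i}(y))$ is $(-1,1)$, $(1,1)$ or $(1,-1)$ according as $f_i(\theta',y)$ is positive, zero or negative. In particular $G(y)\ne0$, and $v(y)$ determines the signs we want.

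Consider the largest open interval containing $y$ on which $G\neq0$. The function $G\cdot(1+Y^2)^{-(D+1)/2}$ tends to zero at both ends, whether they are finite or infinite. Its derivative is $-h\cdot(1+Y^2)^{-(D+3)/2}$. By Rolle's theorem the interval contains some $\xi\in\Xi$. No $g_i$ changes sign on the interval, so $v(\xi)=v(y)$.

*Listing the vectors.* For $a\in\{-1,1\}^j$, let $J_\xi=\{i\le j: v_i(\xi)\ne a_i\}$. Eq. (4) gives

$$\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\sigma_{I\cap[j]}\prod_{i\in I\cap[j]}a_i=\sum_{\xi\in\Xi}\frac1{|\mathcal I|}\sum_{I\in\mathcal I}(-1)^{|I\cap J_\xi|}.$$

A root contributes 1 to the right side if $a$ is a prefix of $v(\xi)$. All other roots together contribute at most 1/3 in absolute value. Hence the left side, which the algorithm can compute, exceeds 1/2 exactly when $a$ is a prefix of some $v(\xi)$.

Starting from the empty prefix, the algorithm extends each surviving prefix in both ways and applies this test. At most $D+1$ prefixes survive at each length. After $M$ steps it has every $v(\xi)$, including $v(y)$. It decodes these vectors pair by pair into signs for $\mathcal F_N$, discarding any that contain the pair $(-1,-1)$. □

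**Proposition 7.** *A count threshold represented by an algebraic model is in* PP/log\*.

*Proof.* Let $S$ be the threshold. For observations with $n+2\le N$, the entries of $c(\Pi)$ are at most $N^r$ for a fixed $r$. For each of the polynomially many vectors $c$ in this range, put

$$f_c=\sum_{\Pi:\ n+2\le N,\ c(\Pi)=c}p_\Pi.$$

These polynomials form a GapP list $\mathcal F_N^{(k)}$. Because $S$ is a count threshold, the terms of each sum are either all positive at $\theta$ or all non-positive there. So for $n+2\le N$,

$$\Pi\in S\iff f_{c(\Pi)}(\theta)>0.$$

Applying Proposition 6 a total of $k$ times gives lists $\mathcal F_N^{(k-1)},\dots,\mathcal F_N^{(0)}$. All sizes remain polynomial because $k$ is fixed. The last list consists of integers given by a GapP function, so non-adaptive queries to a PP language give all their signs.

Given the signs of $\mathcal F_N^{(i-1)}$ at $(\theta_1,\dots,\theta_{i-1})$, the signs of $\mathcal F_N^{(i)}$ at $(\theta_1,\dots,\theta_i)$ are specified by a position in a list of polynomial length. Thus $k$ positions, taking at most $K_0\log_2N$ bits for a constant integer $K_0$, let us decide $S$ on all observations with $n+2\le N$.

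We combine these strings into one sequence in the standard way (Balcázar and Hermo 1998). Let $\alpha$ be the concatenation of the strings for $N_j=2^{2^j}$, $j=0,1,\dots$, each padded to length $K_02^j$. Given $\Pi$, use the least $N_j\ge n+2$. Then $N_j\le(n+2)^2$, and its string ends within the first $2K_02^j\le4K_0\log_2(n+2)$ bits of $\alpha$.

Clock the procedure and let it reject malformed advice. It then runs in polynomial time with non-adaptive PP queries, so by (F2) it decides a language $\mathcal L\in\mathrm{PP}$. Eq. (1) holds with $K=4K_0$. □

### The Characterization

**Proposition 8 (main result).** *For a count threshold $S$, the following are equivalent:*

1. *$S$ is represented by a coin RLR whose weights are integers and $\pm w$, for one real number $w$.*
2. *$S$ is represented by an RLR network with arbitrary real weights.*
3. *$S$ is represented by an algebraic model.*
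4. *$S$ is in* PP/log\*.

*For any decision rule $S$, the following are equivalent:*

5. *$S$ is represented by a coin RLR with integer weights.*
6. *$S$ is represented by an RLR network with rational weights.*
7. *$S$ is in* PP.

*Proof.* The implications 1 ⇒ 2 and 5 ⇒ 6 hold by definition. Proposition 1 gives 2 ⇒ 3, Proposition 7 gives 3 ⇒ 4, and Proposition 5 gives 6 ⇒ 7. Proposition 4 gives 4 ⇒ 1 and 7 ⇒ 5. □

For instance, coin RLRs with integer weights represent "$n_T$ is even", "$n_T$ is prime" and "$n_T!>2^{n_F}$". Real weights are strictly more expressive, since PP/log\* contains uncountably many count thresholds: let $\alpha_{\lceil\log_2(n+2)\rceil}$ decide the output.

The restriction to count thresholds in the first equivalence cannot be removed.

**Example 2.** Suppose the observed PRVs are a Boolean $\mathit{Before}(x,y)$ and a PRV $R(x)$ with range $\{0,1,2,3\}$, over one population. If $\mathit{Before}$ is a linear order, let $J(\Pi)$ be the base-4 number spelled by $R$, and otherwise let $J(\Pi)=0$.

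For a bit sequence $\beta$, put $\rho=\sum_i(1+\beta_i)4^{-i}$ and choose $w\in[0,1]$ with $\tanh(w/2)=\rho\tanh(1/2)$. Taking $m(\Pi,1,0)=9\cdot4^n$, $m(\Pi,0,1)=-9J(\Pi)$ and $m=0$ elsewhere gives

$$\Phi_w(\Pi)=9\tanh(1/2)\,\big(4^n\rho-J(\Pi)\big).$$

The last factor has absolute value at least 1/3. So by Proposition 3, a coin RLR represents the rule $J(\Pi)<4^n\rho$. The restriction of this rule to size $n$ determines $\beta_1,\dots,\beta_n$. Each of the countably many pairs $(\mathcal L,K)$ allows only polynomially many such restrictions. Hence, for almost every $\beta$, the rule is not in PP/log\*.

## Approximating Hard Thresholds

Proposition 8 gives no margin around 1/2. If a coin RLR with integer weights has an inverse-polynomial margin, sampling decides its rule in BPP. Any PP language can be encoded as a decision rule by using an order, as in Example 2. So such a margin is not always available unless PP = BPP.

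For polynomial-time rules, one evidence variable, used as in Cozman (2016), makes the threshold as sharp as desired.

**Proposition 9.** *Let $S$ be a decision rule in P and let $\varepsilon>0$. There is an RLR network with integer weights, consisting of the observed PRVs, coins, $Q$ and one evidence variable $O$, such that $P(q\mid\Pi,o)\ge1-\varepsilon$ on $S$ and $P(q\mid\Pi,o)\le\varepsilon$ elsewhere.*

*Proof.* Apply Proposition 2 with $\mu(\Pi,0,1)=1$ on $S$, with $\mu(\Pi,0,-1)=1$ off $S$, and with $\mu=0$ otherwise. Some assignment to the $\nu$ ground coins has $V=0$. Every such assignment has $B=1$ if $\Pi\in S$ and $B=-1$ if not.

For a positive integer $M$, give $O$ the RLR $\operatorname{sigmoid}(-(\nu+M)V)$ and give $Q$ the RLR $\operatorname{sigmoid}(MB)$. Given $o$, the probability of $V\ne0$ is at most $2^\nu e^{-\nu-M}/(1/2)\le2e^{-M}$. So $Q$ is wrong with probability at most $3e^{-M}$, which is at most $\varepsilon$ for large $M$. □

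## Arbitrary Decision Thresholds

We return to the open problem, with a single observed Boolean parent $R(x)$. A threshold is now any set $S\subseteq\mathbb N^2$ of pairs $(n_T,n_F)$.

**Proposition 10.** *Some decidable $S\subseteq\mathbb N^2$ is represented by no algebraic model, and hence by no RLR network or MLN, whatever its real weights.*

*Proof.* Enumerate the pairs $(\mathcal L_j,K_j)$ effectively, using clocked machines. Compute sizes $n_1<n_2<\cdots$ with $K_j\lceil\log_2(n_j+2)\rceil\le n_j$. Fix one encoded observation for each of the $n_j+1$ pairs with sum $n_j$. As the advice varies, $\mathcal L_j$ produces at most $2^{n_j}$ of the $2^{n_j+1}$ patterns of answers on them.

Let $S$ follow the first missing pattern at size $n_j$, and contain no pairs of other sizes. Then $S$ is decidable and is not in PP/log\*, so Proposition 7 applies. □

The obstacle is that a population of size $n$ exposes only $O(\log n)$ bits of the weights to a count threshold. We can expose more by adding an **auxiliary population**, with logical variable $z$, about which nothing but its size is observed.

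**Proposition 11.**

*(a) There is one coin RLR, whose weights are fixed integers and $\pm w$, such that for every $S\subseteq\mathbb N^2$ some $w\in[0,1]$ gives*

$$P(q\mid\Pi)>\tfrac12\iff(n_T,n_F)\in S \tag{5}$$

*for all observations with $|z|\ge2^{|x|^2}$.*

*(b) Let $M:\mathbb N\to\mathbb N$ satisfy $\log(M(s)+1)=o(s^2)$, and let $S$ contain each pair independently with probability 1/2. With probability 1, no algebraic model satisfies Eq. (5) for all observations with $|z|=M(|x|)$.*

*Proof.* (a) List the pairs in order of their sum, and let $\alpha$ be the characteristic sequence of $S$. A pair with sum $s=|x|$ has position at most $(s+1)(s+2)/2\le\max(1,3s^2)$. Since $n=|x|+|z|$, this is at most $3\lceil\log_2(n+2)\rceil$ when $|z|\ge2^{s^2}$.

Take $K=3$, and let $\mathcal L$ accept exactly when the advice has a 1 at the position of $(n_T,n_F)$. Neither depends on $S$, so Proposition 4 gives the required RLR.

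(b) The numbers $n_T$, $n_F$ and $|z|$ determine an observation up to renaming. So the rule represented by any algebraic model is a count threshold, and by Proposition 7 it satisfies Eq. (1) for some $(\mathcal L,K)$.

Fix this pair. Its answers on all observations with $|x|\le N$ and $|z|=M(|x|)$ depend on $o(N^2)$ advice bits. There are $2^{(N+1)(N+2)/2}$ equally likely restrictions of $S$ to pairs with sum at most $N$. The probability that some advice matches $S$ therefore tends to zero as $N$ grows. A union over the countably many pairs $(\mathcal L,K)$ completes the proof. □

## Conclusion

Without hidden variables, RLR represents the polynomial decision thresholds. We have determined what changes when hidden variables are allowed:

- Fair coins as extra parents take a single RLR with integer weights to exactly PP.
- One real parameter takes its count thresholds to exactly PP/log\*.
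- More layers, evidence, undirected models and more real parameters give no further count thresholds.

A one-parameter RLR for all thresholds of a Boolean parent exists once an auxiliary population is allowed, and the size required on $s$ individuals is $2^{\Theta(s^2)}$. It remains to characterize the real-weight decision rules that are not count thresholds, and the thresholds obtainable when every coin has at most one logical variable, as in Example 1.
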